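\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\Pn}{\mathbb P_n}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{IV identification of the causal hazard ratio\\ under an unknown instrument--confounder interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary instrument is known to identify the hazard ratio in a marginal structural Cox model if the instrument and the unmeasured confounders have no additive interaction in their effects on treatment. We weaken this to the absence of interaction on some \emph{unknown} scale, drawn from a one-parameter family and free to vary with the covariates. Apart from two multiplicative cases, this allows every linear first stage with an interaction term and every first stage with a binary confounder. We prove that proportional hazards then identifies the hazard ratio for a generic outcome distribution. No weaker assumption on the first stage can do so: when ours fails, the hazard ratio is not identified from finite follow-up even if the first stage is completely known. If the scale does not vary with the covariates and censoring is completely independent, then at most three hazard ratios are ever compatible with the observed distribution, and three can occur. For a constant scale we also give a closed-form representation of the hazard ratio and an asymptotically normal estimator.
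\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Causal inference; Cox model; Generic identification; Instrumental variable; No-interaction assumption}

\section{Introduction}

The effect of a treatment on a censored event time is most often reported as a hazard ratio. Its population-level causal version is the parameter of the marginal structural Cox model \citep{hernan}. When some confounders are unmeasured, an instrumental variable (IV) carries information about this parameter, but a further assumption is needed to identify it.

\citet{wang23} supplied such an assumption. They identified the causal hazard ratio when the effect of a binary instrument on the probability of treatment, measured as a risk difference, is the same at all levels of the unmeasured confounder. The assumption concerns only the treatment mechanism, or first stage. It is, however, tied to one scale. If the instrument moves frail patients more than robust ones, their estimator can converge to a hazard ratio well away from one when the true ratio is one.

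In this paper we show that the scale need not be known. The Cox model imposes one equation at each time point, while the hazard ratio is a single number. We use the remaining equations to learn the interaction. There are three main results. First, we determine exactly which first stages allow the causal hazard ratio to be identified for a generic outcome distribution (Theorem~\ref{thm:main}). They are those with no interaction on some scale in a family indexed by an unknown function $\kappa(X)$ of the covariates; the additive scale is $\kappa=0$. Second, for constant $\kappa$ and completely independent censoring, the identified set has at most three points at \emph{every} distribution, and this bound is attained (Theorem~\ref{thm:three}). The construction that attains it also shows that exceptional distributions appear as soon as two scales are allowed, so the word ``generic'' cannot be removed. Third, for constant $\kappa$ we obtain a closed-form representation and a root-$n$ consistent estimator (Theorems~\ref{thm:closed} and~\ref{thm:est}).

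Work that builds on the no-interaction approach has, as far as we know, always fixed the scale in advance. \citet{baer} augment the estimator of \citet{wang23}, \citet{cui23} treat time-varying exposures, and \citet{chen} identify mean potential outcomes with non-binary instruments, all with an additive first stage. \citet{liu} use the multiplicative scale, which identifies the effect among the treated. \citet{goff} characterizes identification with unrestricted outcomes through linear combinations of treatment indicators across instrument values. Our weights for a known scale are of that kind. The new step is to identify the coefficients of the combination from the structural model.

Other IV methods for the Cox model change the target or restrict the outcomes. The target is the hazard ratio among compliers in \citet{kianian} and \citet{crommen}, and among the treated in \citet{martinussen}. \citet{tedesco} assume rank invariance of the potential event times. For mean effects, \citet{cui21} and \citet{hartwig} relax the conditions of \citet{wang18} by restricting the association between heterogeneity in compliance and heterogeneity in the treatment effect. We keep the population hazard ratio as the target and assume no model for the dependence of the outcome on the confounders. Generic identification has precedents in latent class models \citep{allman} and in nonparametric IV regression \citep{andrews}.

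\section{Background}

\subsection{Framework and notation}

Let $Z$ be a binary instrument, $D$ a binary treatment, $X$ a vector of measured covariates and $U$ a vector of unmeasured ones. Write $L=(X,U)$. Follow-up ends at a finite time $\tau$. The potential event and censoring times $T(d)$ and $C(d)$ take values in $\T=[0,\tau]\cup\{\infty\}$, where the isolated point $\infty$ stands for any time after $\tau$. Put $Y(d)=\min\{T(d),C(d),\tau\}$ and $\Delta(d)=I\{T(d)=Y(d)\}$. We observe $O=(X,Z,D,Y,\Delta)$ with $(Y,\Delta)=(Y(D),\Delta(D))$, and we set $N(t)=\Delta I(Y\le t)$.

The hazards $\lambda_d$ of $T(d)$ follow the marginal structural Cox model
\begin{equation}\label{eq:cox}
\lambda_d(t)=\lambda_0(t)e^{\psi d},\qquad 0\le t\le\tau .
\end{equation}
We write $\theta=e^\psi$. As part of the model, $\lambda_0$ is positive and integrable on $[0,\tau]$, and $P\{C(d)\ge\tau\}>0$. Let $f(z\mid X)=P(Z=z\mid X)$ and
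\[
p_z=P(D=1\mid Z=z,X,U),\qquad \pi_z=P(D=1\mid Z=z,X),\qquad \delta=\pi_1-\pi_0 .
\]
Thus $p_z$ is a function of $L$, while $\pi_z$ and $\delta$ are identified functions of $X$. We call the law of $(X,U,Z,D)$ the \emph{first stage}. The following four assumptions are those of \citet{wang23}.

\begin{assumption}[Independence]\label{a1} $Z\ind U\mid X$.\end{assumption}
\begin{assumption}[Relevance]\label{a2} $0<f(1\mid X)<1$ and $\delta\neq0$ almost surely.\end{assumption}
\begin{assumption}[Latent ignorability]\label{a3} $(T(d),C(d))\ind(D,Z)\mid L$ for $d=0,1$.\end{assumption}
\begin{assumption}[Independent censoring]\label{a4} $C(d)\ind T(d)$ for $d=0,1$.\end{assumption}

The \emph{identified set} at a law $P$ in a given model consists of the values of $\psi$ over all laws in the model that give $O$ the same distribution as $P$ does. These laws may have different latent variables $U$. We say that $\psi$ is identified at $P$ if this set is a single point.

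\subsection{Identification under an additive first stage}

Theorem 1 of \citet{wang23} identifies $\psi$ under \eqref{eq:cox}, Assumptions \ref{a1}--\ref{a4} and
\begin{equation}\label{eq:add}
p_1-p_0=\delta .
\end{equation}
Their proof uses the weight $\omega_0=(2Z-1)/\{f(Z\mid X)\delta\}$. Under \eqref{eq:add} we have $E(\omega_0D\mid L)=1$ and $E\{\omega_0(1-D)\mid L\}=-1$. Each weighted treatment group therefore reproduces, up to sign, the population law of $L$. Without \eqref{eq:add}, both groups reproduce that law reweighted by $(p_1-p_0)/\delta$. The hazards in the reweighted population need not have ratio $\theta$, and they need not be proportional at all. We exploit this loss of proportionality.

\section{Identification and estimation with an unknown interaction}

\subsection{Identification of the causal hazard ratio}

We replace \eqref{eq:add} by the following condition.

\begin{assumption}[No interaction on some scale]\label{a5}
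There is a measurable function $\kappa=\kappa(X)$ with values in $\mathbb R\setminus\{1\}$ such that, almost surely,
\begin{equation}\label{eq:scale}
(1-\kappa\pi_0)p_1-(1-\kappa\pi_1)p_0=\delta .
\end{equation}
\end{assumption}

The function $\kappa$ is unknown and need not be bounded or smooth. To interpret it, define
\[
V=(\pi_1p_0-\pi_0p_1)/\delta .
\]
Then $E(V\mid X)=0$ by Assumption~\ref{a1}, and $p_z=\pi_z(p_1-p_0)/\delta+V$ identically. Equation \eqref{eq:scale} says that $(p_1-p_0)/\delta=1-\kappa V$. It is therefore equivalent to
\begin{equation}\label{eq:line}
p_z=\pi_z+(1-\kappa\pi_z)V,\qquad z=0,1 .
\end{equation}
For $\kappa=0$ this is \eqref{eq:add}. For $\kappa\ne0$ it reads $1-\kappa p_z=(1-\kappa\pi_z)(1-\kappa V)$, so that $Z$ and $U$ do not interact on the scale $p\mapsto\log|1-\kappa p|$.

\begin{remark}\label{rem:scope}
Consider any first stage of the form $p_z=\pi_z+b_z(X)R(X,U)$. Then \eqref{eq:scale} holds whenever $\kappa(\pi_1b_0-\pi_0b_1)=b_0-b_1$. So Assumption~\ref{a5} holds provided that, almost surely, $(b_0,b_1)$ is not a nonzero multiple of $(\pi_0,\pi_1)$ or of $(1-\pi_0,1-\pi_1)$. The excluded directions are the multiplicative models for $D$ and for $1-D$. The form above includes every first stage with binary $U$. It also includes the linear model
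\[
E(D\mid Z,X,U)=\alpha_0+\alpha_1Z+\alpha_2^\top X+\alpha_3U+\alpha_4ZU
\]
with scalar $U$, in which \eqref{eq:add} rules out the last term.
\end{remark}

Let $\M$ be the model defined by \eqref{eq:cox} and Assumptions \ref{a1}--\ref{a5}. For a candidate scale $k=k(X)$, define
\[
\omega_k=\frac{(2Z-1)(1-k\pi_{1-Z})}{f(Z\mid X)\,\delta}.
\]

\begin{proposition}\label{prop:w}
In $\M$, for every measurable $k$ and every bounded measurable $\xi$,
\[
E\{\omega_kI(D=d)\,\xi(Y,\Delta)\mid X\}=E\{v_d^k\,\xi(Y(d),\Delta(d))\mid X\},
\]
where $v_1^k=1+(k-\kappa)V$ and $v_0^k=k-1-(k-\kappa)V$. In particular, if $\kappa$ is known, then $\psi$ is identified at every law.
\end{proposition}

The case $\kappa=0$ is the identification result of \citet{wang23}. When $\kappa$ is unknown, a wrong candidate $k$ reweights the population in each arm. The question is whether the reweighted hazards can still be proportional.

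To state the answer we parametrize the outcome distribution. Fix a first stage. Fix also marginal laws $F_d$ of $T(d)$ and $G_d$ of $C(d)$ that obey model \eqref{eq:cox}. Let $q_d(t,c,L)$ be the conditional density of $(T(d),C(d))$ given $L$ with respect to $F_d\times G_d$. The required margins and Assumption~\ref{a4} amount to
\begin{equation}\label{eq:q}
\iint q_d(t,c,L)\,dF_d(t)\,dG_d(c)=1,\qquad E\{q_d(t,c,L)\}=1 .
\end{equation}
Let $\Q$ be the set of pairs $q=(q_0,q_1)$ that satisfy \eqref{eq:q}, are bounded away from zero, and are continuous as maps from $\T^2$ to $L^\infty(P_L)$. Each $q\in\Q$ defines a law $P_q$, in which the pairs $(T(d),C(d))$ are drawn given $L$, independently of each other and of $(Z,D)$.

We give $\Q$ the supremum norm. It is an open subset of a complete metric space, so a countable intersection of its open dense subsets is dense. A property holds for \emph{generic} $q$ if it holds on such an intersection.

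\begin{theorem}\label{thm:main}
Fix a first stage that satisfies Assumptions \ref{a1} and \ref{a2}, and margins as above.
\begin{enumerate}
\item[(a)] If Assumption~\ref{a5} holds, then for generic $q\in\Q$ the parameter $\psi$ is identified at $P_q$ in the model $\M$. So is $\kappa(X)$ on the set where $P(V\ne0\mid X)>0$. If $X$ takes finitely many values, these conclusions hold on an open dense subset of $\Q$.
\item[(b)] If Assumption~\ref{a5} fails, then $\psi$ is not identified at any $P_q$, even when the first stage is known. More precisely, for each $q\in\Q$ and each $\tilde\psi$ close enough to $\psi$, some law satisfies Assumptions \ref{a1}--\ref{a4} and \eqref{eq:cox} with parameter $\tilde\psi$, and has the same first stage and the same distribution of $O$ as $P_q$.
\end{enumerate}
\end{theorem}

In part (a) the competing laws range over all of $\M$. They may have other confounders, scales and margins, and their outcome densities need not be continuous or bounded. Part (b) shows that Assumption~\ref{a5} is the weakest condition on the first stage under which (a) can hold. For example, a logistic first stage with nonzero main effects of $Z$ and of a continuous $U$, and no product term, puts $(p_0,p_1)$ on a strictly convex or concave curve. This contradicts \eqref{eq:line}, so such a first stage does not identify $\psi$.

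\begin{remark}
The perturbations in our proofs do not involve the censoring time. The genericity statements therefore also hold within the subset of $\Q$ on which $q_d$ does not depend on $c$, that is, under the stronger condition
\begin{equation}\label{eq:cens}
C(d)\ind(T(d),X,U),\qquad d=0,1 .
\end{equation}
We call this completely independent censoring. It holds in the causal graph in Figure 1 of \citet{wang23}.
\end{remark}

\subsection{The identified set and a closed-form representation}\label{sec:const}

Let $\M_c$ be the submodel of $\M$ in which $\kappa$ is an unknown constant and $E(1/|\delta|)<\infty$. The latter condition says that $\omega_0$ is integrable. Without covariates, $\M_c=\M$. In $\M_c$ we can say how badly identification can fail at the exceptional laws.

\begin{theorem}\label{thm:three}
\begin{enumerate}
\item[(a)] At every law in $\M_c$ that satisfies \eqref{eq:cens}, the identified set for $\psi$ in $\M_c$ has at most three elements.
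\item[(b)] Let $\kappa_1,\kappa_2,\kappa_3\neq1$ be distinct. For all $\psi_1,\psi_2,\psi_3$ close enough to zero, there are three laws in $\M_c$ with parameters $(\kappa_j,\psi_j)$ and a common distribution of $O$. They can be taken to have no covariates, a binary $U$, and no censoring before $\tau$.
\end{enumerate}
\end{theorem}

Under a conditional structural Cox model, the bound in (a) needs no restriction on $\kappa(X)$.

\begin{corollary}\label{cor}
Suppose that model \eqref{eq:cox} and Assumption~\ref{a4} are imposed conditionally on $X$, with a common $\psi$, together with Assumptions \ref{a1}--\ref{a3} and \ref{a5}. At every law with $C(d)\ind(T(d),U)\mid X$ for $d=0,1$, the identified set for $\psi$ has at most three elements.
\end{corollary}

We next derive a formula for $\psi$ in $\M_c$. It does not require \eqref{eq:cens}. For real $k$, define
\[
r_d(t;k)=E\{\omega_kI(D=d)I(Y\ge t)\},\qquad n_d(t;k)\,dt=E\{\omega_kI(D=d)\,dN(t)\}.
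\]
Both are affine in $k$. By Proposition~\ref{prop:w} and Assumption~\ref{a4}, $r_d(t;\kappa)\neq0$ and $n_d(t;\kappa)/r_d(t;\kappa)=\lambda_d(t)$. Hence
\begin{equation}\label{eq:ph}
n_1(t;\kappa)\,r_0(t;\kappa)=\theta\,n_0(t;\kappa)\,r_1(t;\kappa)\quad\text{for almost every }t\in[0,\tau].
\end{equation}
Define identified functions $A_j$ and $B_j$ by
\[
\int_0^tn_1(y;k)r_0(y;k)\,dy=\sum_{j=0}^2k^jA_j(t),\qquad
\int_0^tn_0(y;k)r_1(y;k)\,dy=\sum_{j=0}^2k^jB_j(t).
\]
Integrating \eqref{eq:ph} gives
\begin{equation}\label{eq:lin}
A_0+\kappa A_1+\kappa^2A_2=\theta\,(B_0+\kappa B_1+\kappa^2B_2).
\end{equation}
If $\kappa=0$, then $\theta=A_0(\tau)/B_0(\tau)$, which is the representation in Theorem 2 of \citet{wang23}. In general the interaction enters through four identified functions, and we can project them out. Let $B^*$ be the residual of $B_0$ after orthogonal projection on the span of $A_1,A_2,B_1,B_2$ in $L^2[0,\tau]$.

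\begin{theorem}\label{thm:closed}
At every law in $\M_c$ with $B^*\ne0$, the parameter $\psi$ is identified in $\M_c$, and
\begin{equation}\label{eq:closed}
\exp(\psi)=\frac{\int_0^\tau A_0(t)B^*(t)\,dt}{\int_0^\tau B_0(t)B^*(t)\,dt}.
\end{equation}
For every first stage of $\M_c$ with $P(V\ne0)>0$, the five functions $A_1,A_2,B_0,B_1,B_2$ are linearly independent, and hence $B^*\neq0$, for all $q$ in an open dense subset of $\Q$.
\end{theorem}

The condition $B^*\ne0$ involves only the observed distribution. In the remaining case $V=0$, treatment does not depend on $U$ given $(Z,X)$, and every $k\neq1$ yields the correct hazard ratio.

\subsection{Estimation}

Let $O_1,\dots,O_n$ be a random sample from a law in $\M_c$. Suppose that $f(z\mid X)$ and $\pi_z$ follow correctly specified models with a finite-dimensional parameter $\gamma$. Near the true $\gamma$, we assume that these models have uniformly bounded first and second derivatives, and that $f$ and $|\delta|$ are bounded away from zero. Let $\hat\gamma$ be asymptotically linear with square-integrable influence function $IF_\gamma$.

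For two observations $O$ and $O'$, define an element of $L^2[0,\tau]$ by
\[
H_{k,s,\gamma}(O,O')(t)=\omega_k(O;\gamma)\,\omega_k(O';\gamma)\,\Delta I(Y\le t,\ Y'\ge Y)\{D(1-D')-e^s(1-D)D'\}.
\]
At the true $\gamma$ its mean is $M(k,s)=\sum_jk^j(A_j-e^sB_j)$, which vanishes at $(\kappa,\psi)$. Let $\Theta\subset\mathbb R^2$ be compact with $(\kappa,\psi)$ in its interior. Our estimator is
\[
(\hat\kappa,\hat\psi)\in\mathop{\arg\min}_{(k,s)\in\Theta}\|\hat M(k,s)\|^2,\qquad
\hat M(k,s)=\frac1{n(n-1)}\sum_{i\ne j}H_{k,s,\hat\gamma}(O_i,O_j).
\]
Let $\dot M$ be the column vector of the two partial derivatives of $M$ at $(\kappa,\psi)$, and put $J=\int_0^\tau\dot M\dot M^\top dt$.

\begin{theorem}\label{thm:est}
Suppose that $(\kappa,\psi)$ is the only zero of $M$ in $\Theta$ and that $J$ is nonsingular. Both conditions hold if $A_1,A_2,B_0,B_1,B_2$ are linearly independent. Then $(\hat\kappa,\hat\psi)$ is asymptotically linear, and hence asymptotically normal, with influence function
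\[
IF(O)=-J^{-1}\int_0^\tau\dot M(t)\,\zeta(O)(t)\,dt .
\]
Here, with $H$ evaluated at the true parameters and $O'$ an independent copy of $O$,
\[
\zeta(O)=E\{H(O,O')+H(O',O)\mid O\}+E(\partial H/\partial\gamma^\top)\,IF_\gamma(O).
\]
\end{theorem}

Let $\widehat{IF}$ be obtained by substituting estimates and sample averages, and let $\Pn$ denote the sample mean. Then $\Pn(\widehat{IF}\,\widehat{IF}{}^\top)$ is consistent for the asymptotic variance, provided that $\Pn|\widehat{IF}_\gamma-IF_\gamma|^2=o_p(1)$. When $\hat\kappa$ has positive asymptotic variance, the Wald test of $\kappa=0$ is a test of \eqref{eq:add} within $\M_c$.

\section{An example}

Let there be no covariates and no censoring before $\tau$. Take $U=\pm1$ with equal probabilities and
\[
P(D=1\mid Z,U)=\tfrac14+\tfrac12Z-\tfrac18U+\tfrac14ZU .
\]
The instrument raises the probability of treatment by $3/4$ in one latent class and by $1/4$ in the other. Here $V=-U/4$ and $\kappa=2$. With $S_0=e^{-t}$ and $S_1=e^{-\theta t}$, let
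\[
P\{T(d)\ge t\mid U\}=S_d\{1+\rho_dU(1-S_d)\},\qquad \rho_0=\tfrac34,\quad\rho_1=-\tfrac14 .
\]
Put $h=k-2$, $a=1/16$ and $b=-3/16$. Proposition~\ref{prop:w} gives
\[
r_1(t;k)=S_1(\alpha-haS_1),\qquad r_0(t;k)=S_0(\beta+hbS_0),
\]
where $\alpha=1+ha$ and $\beta=1+h(1-b)$. Also $n_d=-\partial r_d/\partial t$.

First let $\theta=1$. Direct integration at $k=0$ shows that $A_0(\tau)\to-7/12$ and $B_0(\tau)\to-5/12$ as $\tau\to\infty$. With long follow-up, the formula based on \eqref{eq:add} thus reports a hazard ratio near $1.4$, although the two potential survival curves coincide.

Now let $\theta$ and $\tau$ be arbitrary. A candidate pair $(k,\tilde\theta)$ satisfies \eqref{eq:ph} if and only if
\begin{equation}\label{eq:ex}
\theta(\alpha-2haS_1)(\beta+hbS_0)=\tilde\theta(\alpha-haS_1)(\beta+2hbS_0)\quad\text{on }[0,\tau].
\end{equation}
If $h=0$, then $\tilde\theta=\theta$. If $h\ne0$, comparing the coefficients of $e^{-(1+\theta)t}$ again gives $\tilde\theta=\theta$. So $\psi$ is identified in $\M$ for every $\theta$ and $\tau$.

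If $\theta\neq1$ and $h\ne0$, the coefficients of $S_0$ and $S_1$ force $\alpha=\beta=0$, which is impossible. Moreover, at the true parameters the difference of the two sides of \eqref{eq:ex} has partial derivatives $-\theta(aS_1+bS_0)$ in $h$ and $-1$ in $\tilde\theta$. These are linearly independent. Hence Theorem~\ref{thm:est} applies for every $\psi\ne0$.

\section{Discussion}

With a binary instrument, Assumption~\ref{a5} separates the first stages that generically identify the causal hazard ratio from those that identify it at no outcome law in $\Q$. The gain over the additive assumption has two costs. Identification can fail at exceptional laws, which Theorem~\ref{thm:three} shows to be unavoidable. Also, the information on $\kappa$ comes from proportional hazards, so a misspecified Cox model can be mistaken for an interaction.

Our large-sample theory is pointwise and covers constant $\kappa$ only. We have not studied finite-sample performance, and Wald intervals may be unreliable when $J$ is nearly singular. The limit law of $n^{1/2}\hat M(\kappa,\psi)$ does not require identification, so tests based on it could be inverted as in \citet{stock}. Efficient estimation and estimation with an unrestricted $\kappa(X)$ remain open.

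\clearpage
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proof of Proposition \ref{prop:w}}

Given $X$, the weight $\omega_k$ is bounded, so all the conditional expectations exist. By Assumption~\ref{a3},
\[
E\{\omega_kI(D=d)\xi(Y,\Delta)\mid L\}=E\{\omega_kI(D=d)\mid L\}\,E\{\xi(Y(d),\Delta(d))\mid L\}.
\]
Assumption~\ref{a1} gives $P(Z=z\mid L)=f(z\mid X)$. Therefore
\begin{align*}
E(\omega_kD\mid L)&=\frac{(1-k\pi_0)p_1-(1-k\pi_1)p_0}{\delta}=\frac{p_1-p_0}\delta+kV=1+(k-\kappa)V,\\
E(\omega_k\mid L)&=\frac{(1-k\pi_0)-(1-k\pi_1)}\delta=k .
\end{align*}
This proves the identity. At $k=\kappa$ we have $v_1^k=1$ and $v_0^k=\kappa-1\ne0$. So if $\kappa$ is known, the law of $(Y(d),\Delta(d))$ given $X$ is identified, and with it the marginal law. Under Assumption~\ref{a4}, the hazard of an observed event in this marginal law is $\lambda_d$. \qed

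\section{Two lemmas on reweighted hazards}

Fix the first stage and the margins, and put $\bar G_d(t)=P\{C(d)\ge t\}$. For $g\in L^1(P_L)$ and $t\in[0,\tau]$, define
\begin{align*}
n_d^g(t)&=F_d'(t)\int_{c\ge t}E\{g(L)q_d(t,c,L)\}\,dG_d(c),\\
r_d^g(t)&=\iint_{s\ge t,\,c\ge t}E\{g(L)q_d(s,c,L)\}\,dF_d(s)\,dG_d(c).
\end{align*}
These are the density of observed events and the probability of being at risk under treatment $d$, after the population is reweighted by $g$. We study the equation
\begin{equation}\label{eq:S}
n_1^{g_1}r_0^{g_0}=\tilde\theta\,n_0^{g_0}r_1^{g_1}\quad\text{almost everywhere on }[0,\tau].
\end{equation}

Say that $q$ has \emph{finite rank} if each $q_d$ is a finite sum $\sum_i\chi_i(t,c)b_i(L)$ with $\chi_i$ continuous and $b_i$ bounded. Such $q$ are dense in $\Q$. Indeed, a partition of unity on the compact space $\T^2$ approximates $q_d-1$ uniformly by a finite sum. Now centre the approximation with respect to $P_L$ and with respect to $F_d\times G_d$. This operation is bounded and linear, preserves finite rank and fixes $q_d-1$. Adding 1 restores \eqref{eq:q}, and a close enough approximation remains bounded away from zero.

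\begin{lemma}\label{lem:inf}
Fix $R\in L^1(P_L)$ and let $\mathcal G_m=\{g:Eg=1,\ |g-1|\le m|R|\}$. For generic $q$ the following holds. If $g_0,g_1\in\bigcup_m\mathcal G_m$ and $\tilde\theta>0$ satisfy \eqref{eq:S} and $\inf_tr_0^{g_0}(t)>0$, then $g_1=1$.
\end{lemma}

\begin{proof}
Let $E_1,E_2,\dots$ be a countable $\pi$-system generating the Borel sets, and put $e_j=I(L\in E_j)-P(L\in E_j)$. If $Eg=1$ and $E(ge_j)=0$ for all $j$, then $g=1$. Let $\mathcal B_{jm}$ be the set of $q\in\Q$ for which \eqref{eq:S} has a solution with
\[
g_0,g_1\in\mathcal G_m,\qquad 1/m\le\tilde\theta\le m,\qquad \inf_tr_0^{g_0}(t)\ge1/m,\qquad|E(g_1e_j)|\ge1/m .
\]
It suffices to show that each $\mathcal B_{jm}$ is closed and has empty interior.

\emph{Closedness.} Let $q^{(i)}\in\mathcal B_{jm}$ converge to $q\in\Q$. The set $\mathcal G_m$ is closed, convex and dominated, hence weakly sequentially compact in $L^1$ by the Dunford--Pettis theorem. Along a subsequence, the solutions $g_d^{(i)}$ converge weakly to some $g_d\in\mathcal G_m$, and $\tilde\theta^{(i)}$ converges. Then $E\{g_d^{(i)}q_d^{(i)}(t,c,L)\}\to E\{g_dq_d(t,c,L)\}$ pointwise and boundedly. So the functions $n_d$ and $r_d$ converge pointwise, and all the defining conditions pass to the limit.

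\emph{Empty interior.} Let $q$ have finite rank. As $g_0,g_1,\tilde\theta$ vary, the functions $n_1^{g_1}r_0^{g_0}-\tilde\theta n_0^{g_0}r_1^{g_1}$ computed under $q$ lie in a finite-dimensional space $\mathcal W\subset L^1[0,\tau]$. Take $\dim\mathcal W+1$ disjoint open intervals in $(0,\tau)$. Nonzero functions with disjoint supports are linearly independent, so one of these intervals, $I$, supports no nonzero member of $\mathcal W$.

Choose a continuous $\phi\ne0$ supported in $I$ with $\int\phi\,dF_1=0$. Then $\Phi(t)=\int_t^\tau\phi\,dF_1$ also vanishes off $I$. Replace $q_1$ by $q_1+\varepsilon\phi(t)e_j(L)$. For small $\varepsilon>0$ the new pair lies in $\Q$. Suppose that it lies in $\mathcal B_{jm}$, with solution $(g_0,g_1,\tilde\theta)$, and put $\mu=\varepsilon E(g_1e_j)\ne0$. The perturbation adds $-\mu\bar G_1\Phi'$ to $n_1^{g_1}$ and $\mu\bar G_1\Phi$ to $r_1^{g_1}$. Hence \eqref{eq:S} says that
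\[
\mu\bar G_1\,(\Phi'r_0^{g_0}+\tilde\theta\,n_0^{g_0}\Phi)\in\mathcal W .
\]
This function vanishes off $I$, so it is zero. Thus $\Phi'=-\tilde\theta(n_0^{g_0}/r_0^{g_0})\Phi$ almost everywhere. The coefficient is integrable and $\Phi(0)=0$, so Gr\"onwall's inequality gives $\Phi=0$. As $F_1'>0$, this contradicts $\phi\ne0$. Since pairs of finite rank are dense, so is the complement of $\mathcal B_{jm}$.
\end{proof}

\begin{lemma}\label{lem:fin}
Let $V_0=1$, and let $V_1,\dots,V_K\in L^1(P_L)$ be linearly independent with mean zero. For all $q$ in an open dense subset of $\Q$, every linear relation among the $2(K+1)^2$ functions
\[
n_1^{V_i}r_0^{V_j},\qquad n_0^{V_j}r_1^{V_i}\qquad(0\le i,j\le K)
\]
is a multiple of $n_1^{1}r_0^{1}=\theta\,n_0^{1}r_1^{1}$.
\end{lemma}

\begin{proof}
The stated relation holds by \eqref{eq:cox}. Delete $n_1^1r_0^1$ from the list. Let $\Gamma(q)$ be the Gram determinant in $L^2[0,\tau]$ of the indefinite integrals of the remaining functions. Each of them is a bounded bilinear function of $(q_0,q_1)$. So $\Gamma$ is a continuous polynomial on the affine space obtained from $\Q$ by dropping positivity. It suffices to find one point of this space where $\Gamma\ne0$. Then $\Gamma$ has finitely many zeros on each line through that point, and $\{\Gamma\ne0\}$ is open and dense.

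Since $V_0,\dots,V_K$ are linearly independent, there are bounded $e_1,\dots,e_K$ with $E(V_ie_l)=I(i=l)$ for $0\le i\le K$. Let $u_i$ and $v_i$, $1\le i\le K$, be smooth functions with compact support in $(0,\Lambda(\tau))$, where $\Lambda(t)=\int_0^t\lambda_0$. We evaluate them and their derivatives at $\Lambda(t)$, and give them the value zero at $t=\infty$. Set
\[
q_1=1+\sum_{i\ge1}(u_i-u_i'/\theta)e_i,\qquad q_0=1+\sum_{j\ge1}(v_j-v_j')e_j .
\]
We have $\int_t^\tau(u_i-u_i'/\theta)\,dF_1=e^{-\theta\Lambda(t)}u_i$ and $\int_t^\tau(v_j-v_j')\,dF_0=e^{-\Lambda(t)}v_j$. In particular, \eqref{eq:q} holds. Put $u_0=v_0=1$ and $w=\lambda_0\bar G_0\bar G_1e^{-(1+\theta)\Lambda}>0$. Then
\[
n_1^{V_i}r_0^{V_j}=w\,(\theta u_i-u_i')v_j,\qquad n_0^{V_j}r_1^{V_i}=w\,u_i(v_j-v_j').
\]

Regard the factors multiplying $w$ as polynomials in the $4K$ variables $u_i,u_i',v_j,v_j'$ with $i,j\geq1$. For $i\ge1$, the monomial $u_i'v_j$ occurs in only one of them. The same is true of $u_iv_j'$ for $j\ge1$. The polynomials that contain no such monomial are $\theta v_j$ for $j\ge1$ and $u_i$ for $i\ge0$. So the polynomials in the shortened list are linearly independent, and their evaluation matrix is nonsingular at a suitable finite set of points of $\mathbb R^{4K}$. Choose the functions $u_i,v_j$ so that their values and first derivatives pass through these points at distinct times. By continuity, no nontrivial linear relation then holds almost everywhere. Hence $\Gamma(q)\ne0$.
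\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\paragraph{Part (a).} Let $\tilde P\in\M$ have parameters $(\tilde\kappa,\tilde\theta)$ and the same distribution of $O$ as $P_q$. The weight $\omega_{\tilde\kappa}$ is the same function of $O$ under both laws. Apply Proposition~\ref{prop:w} to each law with $k=\tilde\kappa$. For bounded $\xi=\xi(Y(d),\Delta(d))$, this gives
\begin{equation}\label{eq:tilt}
\tilde E(\xi\mid X)=E(g_d\,\xi\mid X),\qquad g_1=1+(\tilde\kappa-\kappa)V,\quad g_0=1+\frac{\tilde\kappa-\kappa}{1-\tilde\kappa}V .
\end{equation}
Let $\sigma=E(|V|\mid X)$, which is finite. Put $R=V/\sigma$ where $\sigma>0$, and $R=0$ elsewhere. Then $E(|R|\mid X)\le1$. We may write $g_d=1+a_d(X)R$, with $a_d=0$ where $\sigma=0$.

We first show that the functions $a_d$ are bounded whenever $q$ lies in a certain open dense set. Let $\mathcal O$ be the set of $q$ such that, for each $d$, there is a bounded $\xi$ with $|E(R\xi\mid X)|$ bounded away from zero on $\{\sigma>0\}$. By \eqref{eq:tilt},
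\[
|a_d(X)|\,|E(R\xi\mid X)|=|\tilde E(\xi\mid X)-E(\xi\mid X)|\le2\|\xi\|_\infty .
\]
So $a_d$ is bounded if $q\in\mathcal O$. The set $\mathcal O$ is open, since moving $q$ by $\varepsilon$ moves $E(R\xi\mid X)$ by at most $\varepsilon\|\xi\|_\infty$.

To see that $\mathcal O$ is dense, let $q$ have finite rank. For a continuous $\phi$ on $\T$ with $\phi(\infty)=0$, take $\xi=\Delta(d)\phi(Y(d))/\bar G_d(Y(d))$, which is bounded. The requirements $\int\phi\,dF_d=0$ and $E(\xi\mid L)=0$ amount to finitely many linear constraints on $\phi$. So some $\phi\ne0$ meets them. Let $e=\sgn V-E(\sgn V\mid X)$, and note that $E(Re\mid X)=1$ on $\{\sigma>0\}$. Replace $q_d$ by $q_d+\varepsilon\phi(t)e(L)$, which stays in $\Q$ for small $\varepsilon>0$. Under the new law,
\[
E(R\xi\mid X)=\varepsilon\int\phi^2\,dF_d>0\quad\text{on }\{\sigma>0\}.
\]
Doing this for both arms proves density.

Now let $q$ belong to $\mathcal O$ and to the generic set of Lemma~\ref{lem:inf}. Neither set depends on $\tilde P$. We have $g_0,g_1\in\bigcup_m\mathcal G_m$. Averaging \eqref{eq:tilt} over $X$ shows that $n_d^{g_d}$ and $r_d^{g_d}$ are the density of observed events and the probability of being at risk under treatment $d$ in $\tilde P$. Since $\tilde P$ satisfies \eqref{eq:cox} and Assumption~\ref{a4}, equation \eqref{eq:S} holds and $\inf_tr_0^{g_0}(t)>0$. Lemma~\ref{lem:inf} gives $g_1=1$. Thus $\tilde\kappa=\kappa$ on $\{\sigma>0\}$, so $g_0=1$ as well. Equation \eqref{eq:S} now gives $\tilde\theta=\theta$.

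If $X$ takes finitely many values, apply Lemma~\ref{lem:fin} to the nonzero functions among $VI(X=x)$. By \eqref{eq:tilt}, $g_d=\sum_ic_{di}V_i$ with $c_{d0}=1$. Equation \eqref{eq:S} is then a linear relation in which $n_1^{V_i}r_0^{V_j}$ has coefficient $c_{1i}c_{0j}$. On the open dense set of the lemma, this forces $c_{1i}=c_{0i}=0$ for $i\ge1$, and $\tilde\theta=\theta$.

\paragraph{Part (b).} Write $p_{dz}=P(D=d\mid Z=z,L)$. Let $e_d$ be the residual from the least squares regression of the constant 1 on $(p_{d0},p_{d1})$, conditionally on $X$. Using the Moore--Penrose inverse, we take the regression coefficients to be measurable in $X$. Then
\[
E(e_dp_{dz}\mid X)=0,\qquad E(e_d\mid X)=E(e_d^2\mid X).
\]

We claim that Assumption~\ref{a5} holds if $e_0=e_1=0$ almost surely. Since $e_1=0$, there are measurable $c_0(X),c_1(X)$ with $c_1p_1-c_0p_0=1$. Averaging over $U$ gives $c_1\pi_1-c_0\pi_0=1$. With $\kappa=c_1-c_0$, it follows that $c_1\delta=1-\kappa\pi_0$ and $c_0\delta=1-\kappa\pi_1$. So \eqref{eq:scale} holds. On $\{\kappa=1\}$, equation \eqref{eq:line} gives $1-p_z=(1-\pi_z)(1-V)$. There $e_0=0$ forces $V$ to be a function of $X$, hence $V=0$ and $p_z=\pi_z$. We may therefore reset $\kappa$ to zero on that set. This proves the claim.

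If Assumption~\ref{a5} fails, then for some $d$ we have $E(e_d\mid X)>0$ with positive probability. Restrict $e_d$ to an event in $X$ of positive probability on which this holds and the regression coefficients are bounded, and rescale. The result is a bounded $e(L)$ with $Ee=1$ and $E(ep_{dz}\mid X)=0$ for $z=0,1$.

Let $\tilde F_d$ be the law on $\T$ with hazard $\rho\lambda_d$, and let $S_d(t)=P\{T(d)\ge t\}$. The density $\ell=d\tilde F_d/dF_d$ equals $\rho S_d(t)^{\rho-1}$ on $[0,\tau]$ and $S_d(\tau)^{\rho-1}$ at $\infty$. It tends to 1 uniformly as $\rho\to1$. Keep the first stage and the other arm, and replace $q_d$ by
\[
\tilde q_d(t,c,L)=q_d(t,c,L)+e(L)\{\ell(t)-1\}.
\]
For $\rho$ near 1, this is a positive conditional density with respect to $F_d\times G_d$. Its mean over $L$ is $\ell(t)$, so $(T(d),C(d))$ now has law $\tilde F_d\times G_d$. Thus Assumptions \ref{a1}--\ref{a4} hold, and \eqref{eq:cox} holds with $\tilde\psi=\psi+(2d-1)\log\rho$. Given $Z=z$ and $X$, the subdensity of $(T(d),C(d))$ on $\{D=d\}$ is
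\[
E\{p_{dz}\tilde q_d(t,c,L)\mid X\}=E\{p_{dz}q_d(t,c,L)\mid X\}.
\]
Hence the distribution of $O$ is unchanged. \qed

\section{Proof of Theorem \ref{thm:three} and Corollary \ref{cor}}

\paragraph{Part (a).} We show that four hazard ratios would produce two meromorphic functions that share four values with incompatible multiplicities. The counting is in the spirit of the shared-value theorems of \citet{nevanlinna}, although we use none of them.

Suppose that four laws in $\M_c$ have the given distribution of $O$, with scales $k_1,\dots,k_4$ and distinct hazard ratios $\theta_1,\dots,\theta_4$. The hazards of the $j$th law are $n_d(t;k_j)/r_d(t;k_j)$, and the denominators never vanish. In particular, the $k_j$ are distinct.

\emph{Step 1: two differential equations.} Under the true law, let
\[
s_d(t;k)=E[v_d^kI\{T(d)\ge t\}]=\alpha_d(t)+k\beta_d(t).
\]
The functions $\alpha_d,\beta_d$ are absolutely continuous, with $\alpha_1(0)=1$ and $\alpha_0(0)=-1$. By Proposition~\ref{prop:w} and \eqref{eq:cens}, $r_d=\bar G_ds_d$ and $n_d=-\bar G_d\,\partial s_d/\partial t$. Work on an interval $[0,t_0]$, $t_0>0$, on which $\alpha_0\alpha_1\ne0$. Put $x=\beta_0/\alpha_0$ and $y=\beta_1/\alpha_1$. Then $1+k_jx$ and $1+k_jy$ do not vanish, and almost everywhere
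\begin{equation}\label{eq:ode}
\frac{\alpha_1'}{\alpha_1}+\frac{k_jy'}{1+k_jy}=\theta_j\left(\frac{\alpha_0'}{\alpha_0}+\frac{k_jx'}{1+k_jx}\right),\qquad j=1,\dots,4 .
\end{equation}
The path $(x,y)$ is not constant. Otherwise \eqref{eq:ode} for two values of $j$ would give $\alpha_0'=0$, and the baseline hazards would vanish on $[0,t_0]$.

Let $\mathcal E=\{m\in\mathbb R^4:\sum m_j=\sum m_j\theta_j=0\}$, which has dimension two. For $m\in\mathcal E$, define
\[
\eta_m=P_m(y)\,dy-Q_m(x)\,dx,\qquad P_m(y)=\sum_j\frac{m_jk_j}{1+k_jy},\quad Q_m(x)=\sum_j\frac{m_j\theta_jk_j}{1+k_jx}.
\]
By \eqref{eq:ode}, at almost every time all the forms $\eta_m$ annihilate the velocity $(x',y')$.

Let $c_j=-1/k_j$ on the Riemann sphere, with $c_j=\infty$ if $k_j=0$. Since $\sum m_j=0$, the form $P_m(y)\,dy$ has at most simple poles, all among the $c_j$, and its residue at $c_j$ is $m_j$. Likewise, $Q_m(x)\,dx$ has residue $m_j\theta_j$ at $c_j$ and no other poles. So $m\mapsto P_m$ and $m\mapsto Q_m$ are injective. For a basis $m,\bar m$ of $\mathcal E$, the rational function
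\[
W(x,y)=P_m(y)Q_{\bar m}(x)-P_{\bar m}(y)Q_m(x)
\]
is therefore not identically zero, since otherwise $P_m/P_{\bar m}$ would be constant.

\emph{Step 2: an algebraic curve.} The velocity is nonzero on a set of times of positive measure, and $W(x(t),y(t))=0$ at almost all such times. So there are an irreducible factor $\Pi\in\mathbb C[x,y]$ of the numerator of $W$ and a set $\mathcal S$ of positive measure on which $\Pi(x(t),y(t))=0$ and the velocity is nonzero.

An absolutely continuous function has derivative zero almost everywhere on each of its level sets. We use this twice. First, the path maps every subset of $\mathcal S$ of positive measure onto an infinite set. Second, $\Pi_xx'+\Pi_yy'=0$ almost everywhere on $\mathcal S$. The curve $\Pi=0$ has finitely many singular points. So every $\eta_m$ annihilates its tangent line at infinitely many smooth points.

Let $\Sigma$ be the normalization of the projective closure of this curve. It is a compact connected Riemann surface on which $x$ and $y$ are meromorphic and not both constant. If one of them is constant, its value is not among the $c_j$, because the path avoids these values. Each $\eta_m$ pulls back to a meromorphic form on $\Sigma$ with infinitely many zeros. Hence $\eta_m=0$ on $\Sigma$ for all $m\in\mathcal E$.

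\emph{Step 3: residues.} At a point $p\in\Sigma$, let $\mu_j(p)$ and $\nu_j(p)$ be the multiplicities with which $y$ and $x$, respectively, take the value $c_j$. The multiplicity is zero if the value is not taken at $p$. The residue of $\eta_m$ at $p$ is
\[
\sum_jm_j\{\mu_j(p)-\theta_j\nu_j(p)\}=0\qquad\text{for all }m\in\mathcal E .
\]
So $\mu_j(p)-\theta_j\nu_j(p)=u+v\theta_j$ for some numbers $u,v$ and all $j$. At most one $\mu_j(p)$ and at most one $\nu_j(p)$ are nonzero. Hence $u+v\theta_j$ vanishes for at least two of the four distinct $\theta_j$, which gives $u=v=0$.

Thus $\mu_j(p)=\theta_j\nu_j(p)$ for all $j$ and $p$. Summing over $p$ yields $\deg y=\theta_j\deg x$ for every $j$, where a constant function has degree zero. The $\theta_j$ are distinct, so both degrees are zero. This is a contradiction.

\paragraph{Part (b).} Put $\theta_j=e^{\psi_j}$ and $\alpha_0(t)=-e^{-t}$. For $\alpha_1,\beta_1,\beta_0\in C^1[0,\tau]$, define
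\[
S_{1j}=\alpha_1+\kappa_j\beta_1,\qquad S_{0j}=\frac{\alpha_0+\kappa_j\beta_0}{\kappa_j-1},
\]
and consider the equations
\begin{equation}\label{eq:ift}
S_{1j}=S_{0j}^{\theta_j},\qquad j=1,2,3 .
\end{equation}
When all $\theta_j=1$, they are solved by $(\alpha_1,\beta_1,\beta_0)=(e^{-t},0,e^{-t})$. The derivative of the system at this solution is the constant matrix with rows $(1,\kappa_j,-\kappa_j/(\kappa_j-1))$. A null vector $(b_1,b_2,b_3)$ would give the quadratic $(k-1)(b_1+b_2k)-b_3k$ three roots, forcing $b_1=b_2=b_3=0$. So the matrix is nonsingular.

By the implicit function theorem in $C^1[0,\tau]^3$, system \eqref{eq:ift} has a solution for all small $\psi_j$. This solution converges in $C^1$ to $(e^{-t},0,e^{-t})$ as the $\psi_j$ tend to zero. At $t=0$, the point $(1,0,1)$ solves \eqref{eq:ift} for all $\theta_j$. By local uniqueness, it is the initial value of our solution.

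Fix $\pi_0\ne\pi_1$ in $(0,1)$. In the $j$th law, let $Z\in\{0,1\}$ and $U\in\{-1,1\}$ be independent and uniform. Take $C(d)=\infty$ and $p_z=\pi_z+(1-\kappa_j\pi_z)\varepsilon U$, where $\varepsilon>0$ is fixed and small enough that all $p_z$ lie in $(0,1)$. Then $V=\varepsilon U$, and Assumption~\ref{a5} holds with scale $\kappa_j$. Draw the event times given $U$, independently of $(Z,D)$, from
\[
P\{T(1)\ge t\mid U\}=S_{1j}+U\beta_1/\varepsilon,\qquad
P\{T(0)\ge t\mid U\}=S_{0j}+U(S_{0j}-\beta_0)/\varepsilon .
\]
These functions equal 1 at $t=0$ and are close to $e^{-t}$ in $C^1$ for small $\psi_j$. So they are survival functions with positive hazards. By \eqref{eq:ift}, model \eqref{eq:cox} holds with parameter $\psi_j$. Proposition~\ref{prop:w} gives
\begin{align*}
r_1(t;k)&=S_{1j}+(k-\kappa_j)\beta_1=\alpha_1+k\beta_1,\\
r_0(t;k)&=(k-1)S_{0j}-(k-\kappa_j)(S_{0j}-\beta_0)=\alpha_0+k\beta_0 ,
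\end{align*}
and neither depends on $j$. On the other hand,
\[
\delta\,r_d(t;k)=(1-k\pi_0)P(Y\ge t,D=d\mid Z=1)-(1-k\pi_1)P(Y\ge t,D=d\mid Z=0).
\]
Taking $k=1/\pi_1$ and $k=1/\pi_0$ recovers the two probabilities. There is no censoring before $\tau$, so they determine the distribution of $O$. \qed

\paragraph{Corollary \ref{cor}.} Suppose that four laws with distinct $\psi$ have the given distribution of $O$. For almost every $x$, their conditional laws given $X=x$ belong to the model $\M_c$ without covariates. They share the observed distribution of the true conditional law, which satisfies \eqref{eq:cens}. This contradicts part (a). \qed

\section{Proof of Theorem \ref{thm:closed}}

Take the inner product of \eqref{eq:lin} with $B^*$. The terms in $A_1,A_2,B_1,B_2$ vanish, and $\langle B_0,B^*\rangle=\|B^*\|^2>0$. This gives \eqref{eq:closed}, whose right side depends only on the distribution of $O$.

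For the second claim, note that $V$ is integrable because $|V|\le1/|\delta|$. Apply Lemma~\ref{lem:fin} with $K=1$ and $V_1=V$. With $h=k-\kappa$, we have $v_1^k=1+hV$ and $v_0^k=\kappa-1+h(1-V)$. The coefficients of $1,h,h^2$ in the tensor product $v_1^k\otimes v_0^k$ are
\[
(\kappa-1)\,1\otimes1,\qquad 1\otimes(1-V)+(\kappa-1)\,V\otimes1,\qquad V\otimes(1-V).
\]
They are linearly independent because $\kappa\ne1$. The coefficients of $1,k,k^2$ span the same space, so they too are linearly independent. By Proposition~\ref{prop:w}, their images under the linear maps $g_1\otimes g_0\mapsto n_1^{g_1}r_0^{g_0}$ and $g_1\otimes g_0\mapsto n_0^{g_0}r_1^{g_1}$ are the derivatives of $A_0,A_1,A_2$ and of $B_0,B_1,B_2$.

On the open dense set of Lemma~\ref{lem:fin}, the space of linear relations among these six functions therefore has dimension at most one. It contains \eqref{eq:lin}, in which $A_0$ has a nonzero coefficient. So the other five functions are linearly independent. \qed

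\section{Proof of Theorem \ref{thm:est}}

Suppose first that the five functions are linearly independent. If $M(k,s)=0$, subtract $M(\kappa,\psi)=0$ and compare the coefficients of $A_1$ and $B_0$. This gives $(k,s)=(\kappa,\psi)$. The components of $\dot M$ are
\[
A_1+2\kappa A_2-\theta(B_1+2\kappa B_2)\qquad\text{and}\qquad-\theta(B_0+\kappa B_1+\kappa^2B_2).
\]
They are linearly independent, so $J$ is nonsingular.

Now assume only the two conditions of the theorem. Write $\hat M(k,s)=\sum_jk^j(\hat A_j-e^s\hat B_j)$. At the true $\gamma$, each of the six coefficients is a U-statistic of order two with a bounded kernel taking values in $L^2[0,\tau]$. In its Hoeffding decomposition, the degenerate terms for distinct unordered pairs are orthogonal. So the degenerate part has mean squared norm $O(n^{-2})$. The first two derivatives of the kernel in $\gamma$ are bounded. A Taylor expansion in $\hat\gamma-\gamma$ and the law of large numbers then show that $\hat A_j-A_j$ and $\hat B_j-B_j$ are $O_p(n^{-1/2})$ in norm, and that
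\[
\hat M(\kappa,\psi)=\Pn\zeta+o_p(n^{-1/2}).
\]

It follows that $\hat M$ and its first derivatives converge in probability to those of $M$, uniformly on $\Theta$. The continuous function $\|M\|$ has a unique zero on this compact set, so $(\hat\kappa,\hat\psi)$ is consistent. With probability tending to one it is an interior point. Put $\hat e=(\hat\kappa-\kappa,\hat\psi-\psi)^\top$. The first-order condition reads
\[
0=\int_0^\tau\{\dot M+o_p(1)\}\big[\hat M(\kappa,\psi)+\{\dot M+o_p(1)\}^\top\hat e\big]\,dt ,
\]
where the remainders are small in $L^2$ norm. Since $J$ is nonsingular, $\hat e=\Pn IF+o_p(n^{-1/2})$.

Finally, consider the variance estimator. The kernel and its first derivatives are bounded, and they are Lipschitz in the parameters near their true values. At the true parameters, the average of $H(O_i,O_j)+H(O_j,O_i)$ over $j\ne i$ estimates its conditional mean given $O_i$ with mean squared error $O(n^{-1})$. With the condition on $\widehat{IF}_\gamma$, this gives $\Pn|\widehat{IF}-IF|^2=o_p(1)$. Consistency follows from the Cauchy--Schwarz inequality and the law of large numbers. \qed

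\end{document}
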